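\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={17cm,25cm},centering]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Multiple-index Nonstationary Time Series Models with Unmodelled Disturbances:\\ Optimal Rates and Robust Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much super-consistency survives in a regression on unit root processes when the disturbance is not modelled. The response is a sum of a fixed, unknown number of unknown Lipschitz non-affine functions of linear indices, plus a disturbance that may trend, break, be endogenous and have its own unit root. The regressors are not cointegrated, and their innovations have all moments and finite Fisher information. The increments of the disturbance have bounded moments of some order above two, geometrically short memory in the regressors' shocks, and slow dependence on the regressors' levels. We estimate the number of indices consistently and every index direction at rate $n^{3/4}$. For links with a suitably decaying derivative, this is the best rate even if the link is known and the errors are independent normal. The estimator remains super-consistent with only a fractional moment. With more than four moments and slower level dependence, we obtain conservative confidence sets of diameter $O_P(n^{-3/4})$. The linear link behaves differently. For random walk regressors and exogenous disturbances of bounded mean square, its minimax rate falls from $n$ to $\sqrt n\log n$, and a Hilbert transform instrument attains the exact minimax constant.
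\medskip

{\bf Key words}: Additive index model, endogeneity, minimax rate, spurious regression, super-consistency, unit root process
\medskip

{\bf JEL classification}: C13, C14, C22
\end{abstract}

\section{Introduction}

The main reward for working with unit root regressors is super-consistency. A linear cointegrating vector is estimated at rate $n$ (Stock, 1987). The direction of an index inside an integrable link is estimated at the slower rate $n^{3/4}$ (Dong, Gao and Tj{\o}stheim, 2016; see also Park and Phillips, 2000). Both results require everything left out of the regression to be a well-behaved error. In applications this is often the least credible assumption. An omitted trend or break invalidates it, and an omitted integrated variable makes the regression spurious (Phillips, 1986).

Dong, Gao, Peng and Tu (2021) respond by enlarging the model. They write the disturbance as $g_2(\beta^\top h(t/n,v_t))+e_t$ with stationary $v_t$, so that the first term absorbs trends and endogeneity, and they estimate the index of the unit root regressors with a robust loss. The links and the function $h$ must be known, and the score of $e_t$ must be a martingale difference. We ask what can be learned about the indices when no such description of the disturbance is available.

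We observe $(y_t,x_t)$, $0\le t\le n$, from
\begin{equation}\label{model}
y_t=\sum_{j=1}^J g_j(\theta_j^\top x_t)+\xi_t,\qquad x_t=x_{t-1}+w_t\in\R^d,\qquad \theta_j=(1,\gamma_j^\top)^\top ,
\end{equation}
where $d\ge2$. The number $J$, the links $g_j$ and the directions $\gamma_j$ are unknown. The links are Lipschitz and not affine, but need not be integrable or homogeneous. The disturbance $\xi_t$ need not be centred, stationary or mixing, before or after differencing. It may be an integrated process driven by the same shocks as $x_t$. Thus \eqref{model} need not be a cointegrating relation.

The directions can nevertheless be estimated at rate $n^{3/4}$, for the following reason. Over a range much shorter than $\sqrt n$, the level of a unit root process is almost uniformly distributed and almost independent of recent shocks. For a kernel $k$, the weight $k(\theta^\top x_t)-k(\theta^\top x_{t-1})$ integrates to zero over the level, whatever the shock. It is therefore nearly orthogonal to anything that does not vary with the level on a unit scale. This removes $\Delta\xi_t$. It also removes $\Delta g_j(\theta_j^\top x_t)$, unless $\theta$ is within about $n^{-1/2}$ of $\theta_j$. A scan over $\theta$ then finds the indices, and a second step sharpens them.

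A linear link offers no such variation. We show that its coefficient can be estimated only at rate $\sqrt n\log n$, even for exogenous disturbances of bounded mean square. The familiar ordering of the linear and nonlinear rates is thus reversed.

The closest index result is that of Dong, Gao and Tj{\o}stheim (2016). They obtain the rate $n^{3/4}$ and a limit distribution for one unknown smooth integrable link with martingale difference errors. Chang and Park (2003) treat known links of distribution function type. Dong, Gao, Peng and Tu (2023) allow several known links, but require all integrable links to share one index. Dong and Linton (2018) add a smooth unknown trend to a model with a scalar unit root regressor. All of these papers assume cointegration.

Several ingredients come from earlier work. Wang and Phillips (2009) showed that a wandering regressor can neutralize endogeneity in a stationary error; see also Chang and Park (2011) and Chen and Stengos (2026). That zero-integral functionals of a random walk have order $n^{1/4}$ is classical; see Wang and Phillips (2011). Our version allows arbitrary time variation, and uses generalized functions to move derivatives onto the density of the walk. Separating a local feature from a smooth confounder is the idea of regression kink designs (Card, Lee, Pei and Weber, 2015); Huang (2026) studies the role of roughness under spatial confounding. Our scan is a form of projection pursuit (Friedman and Stuetzle, 1981) based on ridgelet-type coefficients (Cand\`es, 1999). It uses a growing Huber threshold, as in Sun, Zhou and Fan (2020).

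The contributions, under the assumptions of Section 2, are as follows. (i) We estimate $J$ consistently and each $\gamma_j$ at rate $n^{1/2+\kappa}$, where $\kappa\in(0,1/4]$ measures the moments of $\Delta\xi_t$ and its dependence on the level of $x_t$. The estimator does not need to know $\kappa$. (ii) This rate is optimal over the disturbance class for each $\kappa$, already for one known smooth link. (iii) Under stronger moment and level conditions, we give confidence sets of diameter $O_P(n^{-3/4})$ without assuming that a long-run variance exists. (iv) For a linear link, random walk regressors and exogenous disturbances of bounded mean square, we find the exact asymptotic minimax risk.

Section 2 gives the estimators and assumptions. Section 3 contains the theory for nonlinear links, Section 4 treats the linear link, and Section 5 concludes. Appendix A develops moment inequalities, Appendix B contains the lemmas, and Appendix C proves the theorems.

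\section{Estimators and assumptions}

Write $x_t=(x_{1t},x_{2t}^\top)^\top$ with $x_{1t}$ scalar, and $\theta=(1,\gamma^\top)^\top$ for a generic direction. Let $\Gamma\subset\R^{d-1}$ be a known compact set. Let $k$ be the standard normal density, and let $\psi_n(s)=\max\{-n^{1/8},\min(s,n^{1/8})\}$ be Huber's score. For $0\le m\le n$ and $a\in[0,1]$, put
\[
T_m(\gamma,a)=\sum_{t=1}^m\{k(\theta^\top x_t-a)-k(\theta^\top x_{t-1}-a)\}\psi_n(\Delta y_t),\qquad
N_m(\gamma)=\sum_{t=1}^m k(\theta^\top x_t),
\]
and
\[
S(\gamma)=\max_{a\in[0,1]}|T_n(\gamma,a)|,\qquad
D(\gamma)=\max_{a\in[0,1]}\frac1n\sum_{m=1}^n\Big|T_m(\gamma,a)-\frac{N_m(\gamma)}{N_n(\gamma)}T_n(\gamma,a)\Big| .
\]
The statistic $S$ measures the nonlinearity in direction $\gamma$. The statistic $D$ measures whether this nonlinearity stays at the same value of the index over time. Let $\tau_n=\sqrt n/\log n$.

\medskip
\noindent{\bf Step 1}. Start with $\Gamma_1=\Gamma$. If $\Gamma_l$ is empty or $\max_{\Gamma_l}S\le\tau_n$, stop and set $\widehat J=l-1$. Otherwise let $\widetilde\gamma_l$ maximize $S$ on $\Gamma_l$, and obtain $\Gamma_{l+1}$ by deleting the open ball of radius $n^{-1/4}$ around $\widetilde\gamma_l$.

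\medskip
\noindent{\bf Step 2}. For $l\le\widehat J$, let $\widehat\gamma_l$ minimize $D(\gamma)+\tau_n\sqrt n\,\|\gamma-\widetilde\gamma_l\|$ over $\Gamma$.
\medskip

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and a dot denotes a derivative. Constants $C$ do not depend on $n$ or $t$ and may change from line to line.

\medskip
\noindent{\bf Assumption A}
\begin{itemize}
\item[A1.] \emph{The $\eta_t$, $t\in\mathbb Z$, are iid in $\R^d$ with mean zero, identity covariance, moments of all orders, and a density with finite Fisher information.}
\item[A2.] \emph{$w_t=\sum_{i\ge0}A_i\eta_{t-i}$, where $\|A_i\|$ decays geometrically and $A=\sum_iA_i$ is invertible.}
\item[A3.] \emph{$x_0=O_P(1)$, and $\{\eta_t:t\ge1\}$ is independent of $(x_0,\eta_0,\eta_{-1},\dots)$.}
\end{itemize}

This is the usual linear process setting, with stronger moment and decay conditions. We put $\Omega=AA^\top$. The first few $A_i$ may vanish. The disturbance can then anticipate the regressors by several periods, as in a predictive regression.

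\medskip
\noindent{\bf Assumption B}\ \ \emph{$J\ge0$ is fixed, $\gamma_1,\dots,\gamma_J$ are distinct points of $\Gamma$, and each $g_j$ is Lipschitz on $\R$ and not affine.}
\medskip

This covers the nonlinear links $se^{-0.4s^2}$, probit and logit in the application of Dong, Gao, Peng and Tu (2021), as well as kinked and periodic links. The number $J$ may exceed $d$.

Let $\nu=\nu_n$ be an arbitrary random element independent of $(x_0,\{\eta_t\})$. If $f_t$ is a function of $(\nu,\eta_t,\eta_{t-1},\dots)$, let $f_t^{(i)}$ be the same function after $\eta_{t-i},\eta_{t-i-1},\dots$ are replaced by independent copies (Wu, 2005).

\medskip
\noindent{\bf Assumption C($\kappa$)}\ \ \emph{Let $0<\kappa\le1/2$. We have $\Delta\xi_t=F_t(x_{t-1})$, where $F_t(x)$ is a measurable function of $(x,\nu,\eta_t,\eta_{t-1},\dots)$ whose form may change with $t$ and $n$. For some $\alpha>8\kappa$ and $0<\varrho<1$,}
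\begin{itemize}
\item[C1.] \emph{$\E\sup_x|F_t(x)|^\alpha\le C$;}
\item[C2.] \emph{$\E\min\{1,\sup_x|F_t(x)-F_t^{(i)}(x)|\}\le C\varrho^i$ for all $i\ge0$;}
\item[C3.] \emph{$|F_t(x)-F_t(x')|\le n^{-\kappa}\Lambda_t\|x-x'\|$ for all $x,x'$, where $\|\Lambda_t\|_p\le C_p$ for every $p<\infty$.}
\end{itemize}

The assumption becomes stronger as $\kappa$ increases. Condition C2 restricts memory only in the shocks of the regressors. Serial dependence that arises through $\nu$ is unrestricted.

\medskip
\noindent{\bf Examples}. The following processes, and finite sums of them, satisfy Assumption C($\kappa$) whenever $\alpha>8\kappa$.

(a) Any process independent of $(x_0,\{\eta_t\})$ with $\E|\Delta\xi_t|^\alpha\le C$. This includes every deterministic sequence with bounded increments.

(b) Any function of $(t,n,\nu,\eta_t,\dots,\eta_{t-q})$ with fixed $q$ and bounded $\alpha$th moments, and also its partial sums. Subject to that moment bound, this covers the term $g_2(\beta^\top h(t/n,v_t))$ of Dong, Gao, Peng and Tu (2021) with $g_2$ and $h$ unknown.

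(c) The heteroscedastic error $\sigma(x_t/\sqrt n)e_t$, where $\sigma$ is bounded and Lipschitz and $e_t$ is a function as in (b) with bounded moments of every order.

(d) Any linear term $\beta^\top x_t$.
\medskip

By (d), an affine link can be moved into the disturbance. Non-affinity in Assumption B is therefore necessary for identification.

\section{Asymptotic theory}

\begin{theo}\label{th1}
Let Assumptions A, B and C($\kappa$) hold for some $\kappa\in(0,1/4]$. Then $P(\widehat J=J)\to1$ and, after relabelling,
\[
\widehat\gamma_j-\gamma_j=O_P(n^{-1/2-\kappa}),\qquad j=1,\dots,J .
\]
The conclusion remains true if the $\gamma_j$ depend on $n$ and converge to distinct limits.
\end{theo}

{\bf Remark}. The disturbance may change with $n$, so the result is uniform over all disturbances that satisfy Assumption C($\kappa$) with given constants. In Examples (a)--(d) the error is $O_P(n^{-3/4})$ as soon as $\alpha>2$. Every $\alpha>0$ gives a rate faster than $\sqrt n$. For instance, if $\xi_t$ is an independent Cauchy random walk, any $\kappa<1/8$ is allowed. $\Box$
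\medskip

The next theorem shows that these rates cannot be improved in general. The infimum is over all estimators, which may use the link.

\begin{theo}\label{th2}
Let Assumptions A and B hold with $J=1$ and a known link $g$, and let $\Gamma$ have an interior point.
\begin{itemize}
\item[(a)] Let $\dot g$ be Lipschitz and $\kappa\in(0,1/4]$. For suitable constants in Assumption C($\kappa$), with the supremum taken over $\gamma\in\Gamma$ and all disturbances satisfying it,
\[
\liminf_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{\gamma,\xi}\ P(\|\check\gamma-\gamma\|\ge n^{-1/2-\kappa})\ge1/3 .
\]
\item[(b)] Let $|\dot g(s)|\le C/(1+|s|)$, and let the $\xi_t$ be iid $N(0,1)$ and independent of $(x_0,\{\eta_t\})$. Then, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{\gamma\in\Gamma}\ P(\|\check\gamma-\gamma\|\ge cn^{-3/4})\ge1/3 .
\]
\end{itemize}
\end{theo}

For the links in part (b), which include the three empirical links above, no rate is lost in passing from the Gaussian parametric model to \eqref{model} under C(1/4). The bound in part (a) comes from C3. It shows that $n^{-1/4}$ is exactly the power of $n$ at which level dependence starts to reduce the rate. We do not claim that the moment requirement $\alpha>8\kappa$ is sharp.

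We turn to inference. Since the disturbance may change arbitrarily over time, we do not seek a limit distribution. Instead we use the method of mixtures for self-normalized martingales (de la Pe\~na, Klass and Lai, 2009). Define
\begin{equation}\label{G}
g_j^*(s)=\E\{2g_j(s)-g_j(s-\theta_j^\top w_1)-g_j(s+\theta_j^\top w_1)\},\qquad
G_j(a)=\int k(s-a)g_j^*(s)\,ds .
\end{equation}
By Lemma \ref{lemG}, $\dot G_j$ has only finitely many zeros in $[0,1]$.

Fix $a\in[0,1]$ and $\delta\in(0,1)$. Let $K=\lceil\log n\rceil$ and $m_i=\lfloor in/K\rfloor$. For $1\le i\le K$ and $c\in\R$, put
\[
U_i(\gamma,c)=T_{m_i}(\gamma,a)-T_{m_{i-1}}(\gamma,a)-c\{N_{m_i}(\gamma)-N_{m_{i-1}}(\gamma)\},\qquad
\zeta_i=(1,x_{2,m_{i-1}}^\top/\sqrt n)^\top .
\]
With $\widehat c_j=T_n(\widehat\gamma_j,a)/N_n(\widehat\gamma_j)$, let
\[
M(\gamma,c)=n^{-1/4}\sum_{i=1}^K\zeta_iU_i(\gamma,c),\qquad
\widehat V_j=n^{-1/2}\sum_{i=1}^K\zeta_i\zeta_i^\top U_i(\widehat\gamma_j,\widehat c_j)^2 .
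\]
The set $\mathcal C_j$ consists of all $\gamma$ with $\|\gamma-\widehat\gamma_j\|\le n^{-2/3}$ such that, for some $c$,
\begin{equation}\label{cs}
M(\gamma,c)^\top(I_d+\widehat V_j)^{-1}M(\gamma,c)\le\log\det(I_d+\widehat V_j)+2\log(1/\delta).
\end{equation}

\begin{theo}\label{th3}
Let Assumptions A, B and C(1/2) hold, and label the estimators as in Theorem \ref{th1}. For each $j\le J$ and each $a\in[0,1]$,
\[
\liminf_{n\to\infty}P(\gamma_j\in\mathcal C_j)\ge1-\delta .
\]
If $\dot G_j(a)\ne0$, then also $\sup_{\gamma\in\mathcal C_j}\|\gamma-\gamma_j\|=O_P(n^{-3/4})$.
\end{theo}

The last condition holds almost surely if $a$ is drawn uniformly from $[0,1]$, independently of the data. Both conclusions are again uniform over the disturbance class.

\section{The linear link}

Under Assumption C a linear coefficient is not identified. We now show that it remains hard to estimate even when the disturbance is exogenous and bounded in mean square. Consider, for any $d\ge1$,
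\[
y_t=\beta^\top x_t+\xi_t,\qquad 1\le t\le n .
\]
Let $\mathcal P_n(\sigma)$ be the class of all disturbances that are independent of $(x_0,\{\eta_t\})$ and satisfy $n^{-1}\sum_{t=1}^n\E\xi_t^2\le\sigma^2$, where $\sigma>0$. Least squares attains only rate $\sqrt n$ on this class, as $\xi_t\equiv\sigma$ shows. We use the discrete Hilbert transform of the increments as an instrument:
\[
Z_t=\sum_{1\le s\le n,\ s\ne t}\frac{\Delta x_s}{t-s},\qquad
\widehat\beta=\Big(\sum_{t=1}^nZ_tx_t^\top\Big)^{-1}\sum_{t=1}^nZ_ty_t .
\]

\begin{theo}\label{th4}
Let Assumption A hold.
\begin{itemize}
\item[(a)] $\widehat\beta-\beta=O_P\{(\sqrt n\log n)^{-1}\}$, uniformly over $\beta\in\R^d$ and $\xi\in\mathcal P_n(\sigma)$.
\item[(b)] If $w_t=A\eta_t$ and $x_0=0$, then
\[
\lim_{Q\to\infty}\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\beta,\ \xi\in\mathcal P_n(\sigma)}
\E\min\big\{Q,\ n(\log n)^2(\check\beta-\beta)^\top\Omega(\check\beta-\beta)\big\}=d\,\pi^2\sigma^2 .
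\]
The estimator $\widehat\beta$ attains this value, also with $\limsup$ in place of $\liminf$.
\end{itemize}
\end{theo}

{\bf Remark}. The least favourable disturbance is Gaussian, with covariance proportional to the square root of the random walk covariance matrix. It satisfies Assumption C(1/2). Hence one and the same disturbance limits the linear model to rate $\sqrt n\log n$, while permitting rate $n^{3/4}$ for every non-affine Lipschitz link.

This disturbance is a normalized $1/f$ noise. It lies on the boundary between the strong and weak fractional cointegration of Robinson and Hualde (2003) and Hualde and Robinson (2007). The use of random regressors to overcome arbitrary noise appears in Goldenshluger and Polyak (1993). $\Box$

\section{Conclusion}

For non-affine Lipschitz links, super-consistent estimation of index directions needs neither cointegration nor a model for trends and endogeneity. Bounded moments of the disturbance increments, short memory in the regressors' shocks and slow dependence on their levels are enough. For the linear link with exogenous disturbances of bounded mean square, only a logarithmic gain over $\sqrt n$ survives.

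The theory does not cover discontinuous links, links that grow faster than linearly, or a growing number of indices. The confidence sets are conservative. The tuning sequences were chosen for the asymptotic argument, and we have not studied finite-sample performance.

\begin{thebibliography}{99}\footnotesize
\bibitem{b} Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1, 19--42.
\bibitem{ca} Cand\`es, E. J. (1999). Harmonic analysis of neural networks. \emph{Applied and Computational Harmonic Analysis} 6, 197--218.
\bibitem{cl} Card, D., Lee, D. S., Pei, Z. and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica} 83, 2453--2483.
\bibitem{cp3} Chang, Y. and Park, J. Y. (2003). Index models with integrated time series. \emph{Journal of Econometrics} 114, 73--106.
\bibitem{cp11} Chang, Y. and Park, J. Y. (2011). Endogeneity in nonlinear regressions with integrated time series. \emph{Econometric Reviews} 30, 51--87.
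\bibitem{cs26} Chen, C. and Stengos, T. (2026). Threshold regression with a nearly integrated threshold variable. arXiv:2610.39871.
\bibitem{dkl} de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2009). Theory and applications of multivariate self-normalized processes. \emph{Stochastic Processes and their Applications} 119, 4210--4227.
\bibitem{d21} Dong, C., Gao, J., Peng, B. and Tu, Y. (2021). Multiple-index nonstationary time series models: robust estimation theory and practice. arXiv:2111.02023.
\bibitem{d23} Dong, C., Gao, J., Peng, B. and Tu, Y. (2023). Robust M-estimation for additive single-index cointegrating time series models. arXiv:2301.06631.
\bibitem{d16} Dong, C., Gao, J. and Tj{\o}stheim, D. (2016). Estimation for single-index and partially linear single-index integrated models. \emph{Annals of Statistics} 44, 425--453.
\bibitem{dl} Dong, C. and Linton, O. (2018). Additive nonparametric models with time variable and both stationary and nonstationary regressors. \emph{Journal of Econometrics} 207, 212--236.
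\bibitem{fs} Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. \emph{Journal of the American Statistical Association} 76, 817--823.
\bibitem{gp} Goldenshluger, A. and Polyak, B. T. (1993). Estimation of regression parameters with arbitrary noise. \emph{Mathematical Methods of Statistics} 2, 18--29.
\bibitem{hr} Hualde, J. and Robinson, P. M. (2007). Root-$n$-consistent estimation of weak fractional cointegration. \emph{Journal of Econometrics} 140, 450--484.
\bibitem{hu} Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.
\bibitem{pp} Park, J. Y. and Phillips, P. C. B. (2000). Nonstationary binary choice. \emph{Econometrica} 68, 1249--1280.
\bibitem{p86} Phillips, P. C. B. (1986). Understanding spurious regressions in econometrics. \emph{Journal of Econometrics} 33, 311--340.
\bibitem{rh} Robinson, P. M. and Hualde, J. (2003). Cointegration in fractional systems with unknown integration orders. \emph{Econometrica} 71, 1727--1766.
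\bibitem{st} Stock, J. H. (1987). Asymptotic properties of least squares estimators of cointegrating vectors. \emph{Econometrica} 55, 1035--1056.
\bibitem{szf} Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{Journal of the American Statistical Association} 115, 254--265.
\bibitem{wp9} Wang, Q. and Phillips, P. C. B. (2009). Structural nonparametric cointegrating regression. \emph{Econometrica} 77, 1901--1948.
\bibitem{wp11} Wang, Q. and Phillips, P. C. B. (2011). Asymptotic theory for zero energy functionals with nonparametric regression applications. \emph{Econometric Theory} 27, 235--259.
\bibitem{wu} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.
\end{thebibliography}

\appendix
\section*{Appendix A: Preliminaries on additive functionals}
\stepcounter{section}

Put $\tilde w_t=\sum_{i\ge0}(\sum_{l>i}A_l)\eta_{t-i}$ and $z_t=x_t+\tilde w_t$. By the Beveridge--Nelson decomposition, $z_t=z_{t-1}+A\eta_t$ is a random walk. Let $\F_t=\sigma(\nu,x_0,\eta_s:s\le t)$. The vector $\theta$ has first coordinate one and ranges over a bounded set, on which all constants are uniform.

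Let $p_l$ be the density of $z_l-z_0$. The score of a sum of $l$ iid vectors is the conditional expectation of the average of their scores. Its Fisher information is thus at most $C/l$, and so
\begin{equation}\label{fisher}
\int\|\nabla p_l\|\le Cl^{-1/2}.
\end{equation}
A density on $\R$ is bounded by its total variation. Hence the density of $\theta^\top(z_l-z_0)$ is at most $Cl^{-1/2}$.

An \emph{envelope} is a function $h\ge0$ on $\R$ with $\int h+\sup h\le C$. One example is $\phi(s)=(1+|s|)^{-2}$, which satisfies $\phi(s+v)\le(1+|v|)^2\phi(s)$. A \emph{weight} is a nonnegative $\nu$-measurable variable. Divergences are taken in the sense of generalized functions. For bounded measurable $f$ and $v\in\R^d$,
\begin{equation}\label{shift}
f(z+v)-f(z)=\dv_z\Big\{v\int_0^1f(z+rv)\,dr\Big\}.
\end{equation}

\begin{lemma}\label{occ}
Let $h$ be an envelope, let $Y_t$ be weights, and let $p\ge1$.
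\begin{itemize}
\item[(a)] If $Y_t\le1$, then $\E[\{\sum_{t=0}^nY_th(\theta^\top z_t)\}^p\mid\nu]\le C(1+\sum_tY_t)^{p/2}$.
\item[(b)] $\|\sum_{t=0}^nY_th(\theta^\top z_t)\|_p\le C\sqrt n\max_t\|Y_t\|_p$.
\item[(c)] Let $p\ge2$, let $t_i\in\{0,\dots,n\}$ be distinct, and let $d_i$ be martingale differences for a filtration $\mathcal G_i$. Suppose $\E(|d_i|^r\mid\mathcal G_{i-1})\le Y_i^rh(\theta^\top z_{t_i})$ for $r=2$ and $r=p$. Then $\|\sum_id_i\|_p\le Cn^{1/4}\max_i\|Y_i\|_p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $Y=1+\sum_tY_t$. Splitting the sum at $t-s=Y$ gives
\[
\E\Big[\sum_{t\ge s}Y_th(\theta^\top z_t)\,\Big|\,\F_s\Big]\le C+C\sum_{t>s}Y_t(t-s)^{-1/2}\le C\sqrt Y .
\]
For integer $p$, expand the $p$th power over ordered indices and apply this bound $p$ times. Other $p$ follow by Jensen's inequality.

(b) The walk is independent of $\nu$. Apply Minkowski's inequality conditionally on the walk, and then (a) with unit weights.

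(c) By Burkholder (1973), $\|\sum d_i\|_p\le C\|\sum\E(d_i^2\mid\mathcal G_{i-1})\|_{p/2}^{1/2}+C(\sum\E|d_i|^p)^{1/p}$. Apply (b) to both terms.
\end{proof}

\begin{lemma}\label{cancel}
Let $f_t:\R^d\to\R$ and $H_t:\R^d\to\R^d$ be $\nu$-measurable functions with $f_t=\dv H_t$. Suppose $|f_t(z)|\le Y_th(\theta^\top z)$ and $\|H_t(z)\|\le\lambda Y_th(\theta^\top z)$ for an envelope $h$, weights $Y_t$ and a number $\lambda\ge1$. Then, for $p\ge2$, the sum $X=\sum_{t=1}^nf_t(z_t)$ satisfies
\[
\|X\|_p\le C\lambda^{1/2}n^{1/4}\max_t\|Y_t\|_p,\qquad
\|\E(X\mid\F_0)\|_p\le C\lambda\log(n+1)\max_t\|Y_t\|_p .
\]
\end{lemma}

\begin{proof}
Let $Q_lf(z)=\int f(z+y)p_l(y)\,dy$ and $Q_0f=f$. Then
\[
X=\sum_{t=1}^nQ_tf_t(z_0)+\sum_{l=0}^{n-1}\sum_{s=1}^{n-l}d_{s,l},\qquad
d_{s,l}=Q_lf_{s+l}(z_s)-Q_{l+1}f_{s+l}(z_{s-1}).
\]
For each $l$ the $d_{s,l}$ are martingale differences in $s$, and the first sum is $\E(X\mid\F_0)$.

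The density bound gives $|Q_tf_t|\le CY_tt^{-1/2}$. For $t\ge2$, write $p_t$ as a convolution of two nearly equal factors and move the divergence onto one of them. By \eqref{fisher}, $|Q_tf_t|\le C\lambda Y_t/t$, which proves the second claim. The geometric mean of the two bounds is $C\lambda^{1/2}Y_tt^{-3/4}$. This controls the first sum in the first claim.

For $l\ge3$, write $p_l=p_{l_1}*p_{l_2}*p_{l_3}$ with each $l_i\ge l/5$. In $\nabla Q_lf_t$, put the gradient on $p_{l_1}$, and either keep $f_t$ or put its divergence on $p_{l_2}$. This yields
\[
\|\nabla Q_lf_t(z)\|\le Y_th_l(\theta^\top z),\qquad h_l(s)=\int h(s+\theta^\top y)\,(\mu_l*p_{l_3})(y)\,dy,
\]
where $\mu_l$ is either $\|\nabla p_{l_1}\|*p_{l_2}$ or $\lambda\|\nabla p_{l_1}\|*\|\nabla p_{l_2}\|$. Choose the one with smaller integral, and put $c_l=l^{-3/4}\min(1,\lambda l^{-1/2})$. Then $\int h_l\le Cc_ll^{1/4}$ and $\sup h_l\le Cc_ll^{-1/4}$. So $(h_l/c_l)^r$ is an envelope for each $r\ge2$, uniformly in $l$.

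Now $d_{s,l}$ is the conditionally centred version of $Q_lf_{s+l}(z_{s-1}+A\eta_s)-Q_lf_{s+l}(z_{s-1})$. Hence
\[
\E(|d_{s,l}|^r\mid\F_{s-1})\le(2Y_{s+l})^r\int\|y\|^r\int_0^1h_l^r(\theta^\top z_{s-1}+v\theta^\top y)\,dv\,p_1(y)\,dy .
\]
The right side is $(c_lY_{s+l})^r$ times an envelope evaluated at $\theta^\top z_{s-1}$. For $l\le2$ such a bound holds with $c_l=1$, directly from the bound on $f_t$. Lemma \ref{occ}(c) gives $\|\sum_sd_{s,l}\|_p\le Cc_ln^{1/4}\max_t\|Y_t\|_p$. Finally $\sum_lc_l\le C\lambda^{1/2}$, by splitting at $l=\lambda^2$.
\end{proof}

\begin{lemma}\label{aver}
Let $f_t(z)$ be a measurable function of $(z,\nu,\eta_t,\eta_{t-1},\dots)$, continuous in $z$. Write $[f]=\sup_z|f(z)|/\phi(\theta^\top z)$. Suppose that, for some $q>p\ge2$ and $0<\varrho<1$, we have $\|[f_t]\|_q\le\sigma$ and $\|[f_t-f_t^{(i)}]\|_q\le\sigma\varrho^i$ for all $t,i$. Put $\bar f_t(z)=\E\{f_t(z)\mid\nu\}$. Then $X=\sum_{t=1}^n\{f_t(z_t)-\bar f_t(z_t)\}$ satisfies
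\[
\|X\|_p\le C\sigma n^{1/4},\qquad\|\E(X\mid\F_0)\|_p\le C\sigma\log(n+1).
\]
\end{lemma}

\begin{proof}
For fixed $z$, let $f_{t,i}(z)=\E\{f_t(z)\mid\nu,\eta_{t-i+1},\dots,\eta_t\}$ and $D_{t,i}=f_{t,i}-f_{t,i-1}$. By Jensen's inequality, $\|[f_t-f_{t,i}]\|_q\le\sigma\varrho^i$. Thus $f_t-\bar f_t=\sum_{i\ge1}D_{t,i}$, with $\|[D_{t,i}]\|_q\le C\sigma\varrho^i$ and $\E\{D_{t,i}(z)\mid\nu\}=0$.

Fix $i$. The dates $t\le i$ contribute at most $Ci\sigma\varrho^i$ in $L^p$. For $t>i$, put $v=z_t-z_{t-i}$ and $\bar D_{t,i}(z)=\E\{D_{t,i}(z+v)\mid\nu\}$. Define a weight by
\[
Y_t^p=\E\{[D_{t,i}]^p(1+\|v\|)^{3p}\mid\nu\}.
\]
H\"older's inequality gives $\|Y_t\|_p\le Ci^3\sigma\varrho^i$.

The variable $D_{t,i}(z_t)-\bar D_{t,i}(z_{t-i})$ is $\F_t$-measurable and has mean zero given $\F_{t-i}$. Its $r$th conditional absolute moment is at most $CY_t^r\phi(\theta^\top z_{t-i})$ for $r=2,p$. Apply Lemma \ref{occ}(c) on each residue class of $t$ modulo $i$. The total has $L^p$ norm at most $Ci^4\sigma\varrho^in^{1/4}$, and mean zero given $\F_0$.

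Next, $\bar D_{t,i}(z)=\E\{D_{t,i}(z+v)-D_{t,i}(z)\mid\nu\}$. By \eqref{shift} it is a divergence, and both it and its vector field are bounded by $CY_t\phi(\theta^\top z)$. Lemma \ref{cancel} therefore applies to $\sum_{t>i}\bar D_{t,i}(z_{t-i})$ with $\lambda=1$. Summing over $i$ proves both claims.
\end{proof}

The law of $z_0$ played no role. The three lemmas therefore also hold for sums over $m<t\le m'$, with $m'-m$ in place of $n$ and $\F_m$ in place of $\F_0$.

\section*{Appendix B: Lemmas}
\stepcounter{section}

Assumptions A, B and C($\kappa$) hold throughout this appendix.

\begin{lemma}\label{lemG}
$G_j$ is real analytic and nonconstant. It is bounded, as is each of its derivatives.
\end{lemma}

\begin{proof}
Since $g_j$ is Lipschitz, $g_j^*$ is bounded. This gives analyticity and the bounds. As a tempered generalized function of $\omega$, the Fourier transform of $G_j$ is that of $g_j$ multiplied by $2e^{-\omega^2/2}\{1-\E\cos(\omega\theta_j^\top w_1)\}$. This multiplier is smooth. It vanishes only at $\omega=0$, because $\theta_j^\top w_1$ has a density. If $G_j$ were constant, the transform of $g_j$ would be supported at zero. Then $g_j$ would be a Lipschitz polynomial, and hence affine.
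\end{proof}

We next localize. The event $\mathcal E_R=\{\max_{t\le n}(\|x_t\|+\|z_t\|)\le R\sqrt n\}$ satisfies $\lim_{R\to\infty}\liminf_nP(\mathcal E_R)=1$. Fix $R$, and a smooth compactly supported $\chi$ equal to one on the ball of radius $R$ in $\R^{d-1}$. Constants may now depend on $R$. On $\mathcal E_R$ we may replace $k(\theta^\top x-a)$ by
\[
b_{\gamma,a}(x)=k(\theta^\top x-a)\chi(x_2/\sqrt n).
\]
A \emph{test function} at $(\gamma,a)$ is a partial derivative of $b_{\gamma,a}$, of order between $0$ and $d+1$, with respect to the scaled parameter $(\sqrt n\gamma,a)\in\R^d$. It has the form
\[
b(x)=\tilde k(\theta^\top x-a)\tilde\chi(x_2/\sqrt n),
\]
where $\tilde k$ is a Schwartz function, $\tilde\chi$ is smooth with compact support, and $(\tilde k,\tilde\chi)$ belongs to a fixed finite list.

On a unit cube in $\R^d$, the supremum of a smooth function is at most the sum of the $L^1$ norms of its derivatives of order $0$ to $d$. Each functional below is linear in $b$ and commutes with differentiation in the parameter. This gives the following principle.

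\medskip
\noindent(U) \emph{An $L^p$ bound for such a functional, valid for all test functions at all points of a unit cube of $(\sqrt n\gamma,a)$, holds up to a constant for the supremum over that cube of the functional at $b_{\gamma,a}$, and of its gradient in the scaled parameter.}
\medskip

At date $t$, regard $x=z-\tilde w_t$ and $x^-=x-w_t$ as functions of a free variable $z$. Put
\[
\Delta b=b(x)-b(x^-),\qquad\Delta g_j=g_j(\theta_j^\top x)-g_j(\theta_j^\top x^-),\qquad s_j(z)=\E(\Delta b\,\Delta g_j).
\]
Let $W_t$ denote any variable of the form $C(1+\|w_t\|+\|\tilde w_t\|)^C$. Then $|\Delta b|\le W_t\phi^2(\theta^\top z)$ and $|\Delta g_j|\le C\|w_t\|$, so $|s_j(z)|\le C\phi^2(\theta^\top z)$. Also let $\Xi_t=1+\min\{\sup_x|F_t(x)|,n^{1/8}\}$.

\begin{lemma}\label{decomp}
For every test function $b$ and $m\le n$,
\[
\sum_{t=1}^m\{b(x_t)-b(x_{t-1})\}\psi_n(\Delta y_t)=\sum_{j=1}^J\sum_{t=1}^ms_j(z_t)+E_m+\sum_{t=1}^m\rho_t(z_t),
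\]
where each term is linear in $b$ and the following hold.
\begin{itemize}
\item[(a)] For any $q>p\ge2$, $E_m$ is a sum as in Lemma \ref{aver} plus a sum as in Lemma \ref{cancel} with $\lambda=1$. The factors $\sigma$ and $\max_t\|Y_t\|_p$ are at most $C\max_t\|\Xi_t\|_q$.
\item[(b)] $|\rho_t(z)|\le(Y_t'+n^{-\kappa}Y_t'')\phi(\theta^\top z)$ for weights free of $(\gamma,a)$, with $Y_t'\le C$, $\E Y_t'\le Cn^{-\kappa}$ and $\|Y_t''\|_p\le C_p$ for all $p$.
\item[(c)] $\|E_m\|_p\le C_pn^{3/8}$ for all $p$. If $\kappa\le1/4$, then $\|E_m\|_1+\sum_{t\le n}\|\rho_t(z_t)\|_1\le Cn^{1/2-\kappa}$.
\end{itemize}
\end{lemma}

\begin{proof}
The left side is $\sum_tf_t(z_t)$ with $f_t(z)=\Delta b\,\psi_n\{\sum_j\Delta g_j+F_t(x^-)\}$, and $[f_t]\le W_t\Xi_t$. To compare $f_t$ with $f_t^{(i)}$, first change $(w_t,\tilde w_t)$. Here we use $\|\nabla b(x)\|\le C\phi(\theta^\top x)$ and the Lipschitz properties of $\psi_n$, $g_j$ and $F_t$. Then change $F_t$, using the Lipschitz property of $\psi_n$ if the change is at most one, and the size of $\psi_n$ otherwise. We obtain
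\begin{align*}
[f_t-f_t^{(i)}]\le{}&W_tW_t^{(i)}(1+\Lambda_t)(\Xi_t+\Xi_t^{(i)})\\
&\times\Big(\|w_t-w_t^{(i)}\|+\|\tilde w_t-\tilde w_t^{(i)}\|+\min\{1,\sup_x|F_t-F_t^{(i)}|\}\Big).
\end{align*}
Each finite moment of the last factor decays geometrically in $i$. By H\"older's inequality, Lemma \ref{aver} applies with any exponent strictly between $p$ and $q$, and with $\sigma=C\max_t\|\Xi_t\|_q$.

It remains to decompose $\bar f_t$. We have
\[
\Big|\psi_n\Big\{\sum_j\Delta g_j+F_t(x^-)\Big\}-\sum_j\Delta g_j-\psi_n\{F_t(x^-)\}\Big|\le C\|w_t\|\,\mathbf 1_t,
\]
where $\mathbf 1_t$ indicates the event $\sup_x|F_t(x)|+C\|w_t\|>n^{1/8}$. This event has probability at most $Cn^{-\alpha/8}$. The corresponding part of $\bar f_t$ is bounded by $Y_t'\phi(\theta^\top z)$, where $Y_t'=\E(W_t\mathbf 1_t\mid\nu)\le C$. Since $\alpha>8\kappa$, H\"older's inequality gives $\E Y_t'\le Cn^{-\kappa}$. The terms $\Delta g_j$ produce the $s_j$.

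For the last part, put $\tilde b(z)=\int_0^1b(x-rw_t)\,dr$, so that $\Delta b=\dv(w_t\tilde b)$. The product rule gives
\[
\Delta b\,\psi_n\{F_t(x^-)\}=\dv\big[w_t\tilde b\,\psi_n\{F_t(x^-)\}\big]-\tilde b\,w_t^\top\nabla_z\psi_n\{F_t(x^-)\}.
\]
Take expectations given $\nu$. The first term satisfies Lemma \ref{cancel} with $\lambda=1$ and weight $\E\{W_t(\Xi_t+\Lambda_t)\mid\nu\}$. The second is bounded by $n^{-\kappa}Y_t''\phi(\theta^\top z)$, where $Y_t''=\E(W_t\Lambda_t\mid\nu)$. This proves (a) and (b).

The first bound in (c) follows from $\Xi_t\le2n^{1/8}$. For the second, by (a), (b) and Lemma \ref{occ}(b), it suffices that $\|\Xi_t\|_q\le Cn^{1/4-\kappa}$ for some $q>2$. If $\kappa=1/4$, take $q=\alpha$. Otherwise we may assume $8\kappa<\alpha<2$, and then $\|\Xi_t\|_q\le Cn^{(1-\alpha/q)/8}$. At $q=2$ the exponent is less than $1/8-\kappa/2\le1/4-\kappa$, so a slightly larger $q$ works.
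\end{proof}

\begin{lemma}\label{signal}
\begin{itemize}
\item[(a)] Let $\|\gamma-\gamma_j\|\ge n^{-1/2}$ and $\lambda=1+\|\gamma-\gamma_j\|^{-1}$. Then $s_j=\dv H+\rho$, where $|\dv H|$, $\|H\|/\lambda$ and $\sqrt n|\rho|/\lambda$ are at most $C\phi(\theta^\top z)$.
\item[(b)] Let $\gamma=\gamma_j+u/\sqrt n$ with $u$ in a bounded set. Then
\[
s_j(z)=k(\theta_j^\top z)\int b(z)g_j^*(\theta_j^\top z)\,dz_1+\dv H+\rho,
\]
where the integral is a function of $z_2$, and $|\dv H|$, $\|H\|$ and $\sqrt n|\rho|$ are at most $C\phi(\theta_j^\top z)$. The same holds for $\E b(z-\tilde w_t)$, with $1$ in place of $g_j^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $v_2=(\gamma-\gamma_j)/\|\gamma-\gamma_j\|^2$ and $v=(-\gamma_j^\top v_2,v_2^\top)^\top$. Then $\theta_j^\top v=0$, $\theta^\top v=1$ and $\|v\|\le C\lambda$. The points $x-w_t$ and $x-(\theta^\top w_t)v$ have the same inner product with $\theta$. The values of $b$ at these points differ only through $\tilde\chi$, and so by at most $\lambda n^{-1/2}W_t\phi(\theta^\top z)$. This difference produces $\rho$. Since $\Delta g_j$ is constant along $v$, \eqref{shift} shows that the rest of $s_j$ is the divergence of
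\[
H(z)=v\,\E\Big\{(\theta^\top w_t)\,\Delta g_j\int_0^1b\big(x-r(\theta^\top w_t)v\big)\,dr\Big\}.
\]
The bound on $H$ is immediate. The bound on $\dv H=s_j-\rho$ follows from $\lambda\le2\sqrt n$.

(b) Write $b(x)=b^\circ(\theta_j^\top x,x_2)$, where $b^\circ(s,y)=\tilde k(s-a+u^\top y/\sqrt n)\tilde\chi(y/\sqrt n)$. Since $\tilde\chi$ has compact support,
\[
|b^\circ(s,y)|+\sqrt n\,\|\nabla_yb^\circ(s,y)\|\le C\phi^2(s).
\]
In $I(z_2)=\int s_j(z)\,dz_1$, substitute $s=\theta_j^\top x$, and replace $x_2$ and $x_2^-$ by $z_2$. With $\omega=\theta_j^\top w_t$, we get uniformly in $z_2$
\begin{align*}
I(z_2)&=\E\int\{b^\circ(s,z_2)-b^\circ(s-\omega,z_2)\}\{g_j(s)-g_j(s-\omega)\}\,ds+O(n^{-1/2})\\
&=\int b^\circ(s,z_2)g_j^*(s)\,ds+O(n^{-1/2}).
\end{align*}
The function $s_j(z)-k(\theta_j^\top z)I(z_2)$ has integral zero in $z_1$ and is bounded by $C\phi^2(\theta_j^\top z)$. Its primitive in $z_1$ from $-\infty$ is therefore bounded by $C\phi(\theta_j^\top z)$. Take this primitive as the first coordinate of $H$, and set the others to zero. The same argument applies to $\E b(z-\tilde w_t)$, whose integral in $z_1$ is $\int b^\circ(s,z_2)\,ds+O(n^{-1/2})$.
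\end{proof}

\begin{lemma}\label{global}
Let $\kappa\le1/4$. Uniformly in $\gamma\in\Gamma$,
\[
S(\gamma)\le O_P(\sqrt n)\sum_{j=1}^J(1+\sqrt n\|\gamma-\gamma_j\|)^{-1/4}+O_P(n^{1/2-\kappa/5}).
\]
\end{lemma}

\begin{proof}
Work on $\mathcal E_R$, use Lemma \ref{decomp}, and cover $\sqrt n\,\Gamma\times[0,1]$ by $O(n^{(d-1)/2})$ lattice unit cubes.

By (U), the supremum of $|E_n|$ over one cube has $L^p$ norm $O(n^{3/8})$ for every $p$. The event $\sum_tY_t'\le n^{1-\kappa/2}$ is $\nu$-measurable and has probability tending to one. On it, Lemma \ref{occ}(a),(b) and (U) bound the supremum of $|\sum_t\rho_t(z_t)|$ over one cube by $O(n^{1/2-\kappa/4})$ in $L^p$. Taking the maximum over cubes costs a factor $n^{(d-1)/(2p)}$. For large $p$, both maxima are $O_P(n^{1/2-\kappa/5})$.

Now consider a cube at distance $r$ from $\{\sqrt n\gamma_j\}\times[0,1]$, and let $X$ be the supremum of $|\sum_ts_j(z_t)|$ over it. Then $\|X\|_p\le C\sqrt n(1+r)^{-1/2}$. For $r<1$ this follows from Lemma \ref{occ}(b) and (U). For $r\ge1$, Lemmas \ref{signal}(a), \ref{cancel} and \ref{occ}(b) with (U) give the bound $C(\lambda^{1/2}n^{1/4}+\lambda)$, where $\lambda\le C\sqrt n/r$. Hence, for $p>4d$,
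\[
\E\max_{\rm cubes}\{(1+r)^{1/4}X/\sqrt n\}^p\le C\sum_{\rm cubes}(1+r)^{-p/4}\le C .
\]
This gives the first term of the claim.
\end{proof}

For the next two lemmas fix $j$, and put
\[
L_m=\sum_{t=1}^mk(\theta_j^\top z_t),\qquad P_m(u,a)=\sum_{t=1}^mk(\theta_j^\top z_t)\,G_j(a-u^\top z_{2t}/\sqrt n).
\]

\begin{lemma}\label{local}
Let $\kappa\le1/4$ and $R_1<\infty$. Consider the functions
\[
T_m(\gamma_j+u/\sqrt n,a)-P_m(u,a)\qquad\text{and}\qquad N_m(\gamma_j+u/\sqrt n)-L_m .
\]
Let $e_m$ be the supremum, over $\|u\|\le R_1$ and $a\in[0,1]$, of their absolute values and of the norms of their gradients in $u$. Then $\max_{m\le n}\E(e_m\mathbf 1_{\mathcal E_R})\le Cn^{1/2-\kappa}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{decomp}, Lemma \ref{signal}(b) to $s_j$, and Lemma \ref{signal}(a) with bounded $\lambda$ to the other components. By Lemmas \ref{cancel} and \ref{occ}(b), everything except the leading term of Lemma \ref{signal}(b) has $L^1$ norm $O(n^{1/2-\kappa})$, for every test function. For $b=b_{\gamma,a}$ the leading term is
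\[
k(\theta_j^\top z)\,\chi(z_2/\sqrt n)\,G_j(a-u^\top z_2/\sqrt n),
\]
which sums to $P_m(u,a)$ on $\mathcal E_R$. Now apply (U) on finitely many cubes. For $N_m$, apply Lemma \ref{aver} to $f_t(z)=b(z-\tilde w_t)$, and then argue in the same way with the last statement of Lemma \ref{signal}(b).
\end{proof}

\begin{lemma}\label{limit}
We have $n^{-1/2}(z_{\lfloor nr\rfloor},L_{\lfloor nr\rfloor})\Rightarrow(B(r),\mathcal L(r))$ on $[0,1]$, where $B=(B_1,B_2^\top)^\top$ is a Brownian motion with covariance $\Omega$, and $\mathcal L$ is the occupation density of $\theta_j^\top B$ at zero. Let $\mathcal Z$ be the support of $d\mathcal L$. Almost surely $\mathcal L(1)>0$, $0\in\mathcal Z$, and $\{B_2(r):r\in\mathcal Z,\ r\le\epsilon\}$ spans $\R^{d-1}$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $\lambda=\epsilon\sqrt n$. The function $k(s)-\lambda^{-1}k(s/\lambda)$ has a primitive bounded by $C\phi(s/\lambda)$. Lemma \ref{cancel}, with envelope $\phi+\lambda^{-1}\phi(\cdot/\lambda)$, gives for large $n$
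\[
\Big\|\frac{L_m}{\sqrt n}-\frac1{n\epsilon}\sum_{t=1}^mk\Big(\frac{\theta_j^\top z_t}{\epsilon\sqrt n}\Big)\Big\|_2\le C\sqrt\epsilon .
\]
Apply Donsker's theorem and let $\epsilon\to0$. This gives convergence of the finite-dimensional distributions of $L_{\lfloor nr\rfloor}/\sqrt n$, jointly with the path of the walk. Monotonicity and the continuity of $\mathcal L$ give functional convergence.

Brownian local time at the starting point is positive at all positive times, which gives the next two claims. Write $B_2=c\,\theta_j^\top B+B^\perp$, where $c$ is a vector and $B^\perp$ is a nondegenerate Brownian motion independent of $\theta_j^\top B$. Let $r_i$ be the first time at which $\mathcal L$ reaches $2^{-i}\mathcal L(1)$. These are distinct points of $\mathcal Z$ that decrease to zero and are independent of $B^\perp$, and $B_2(r_i)=B^\perp(r_i)$. Any $d-1$ of these vectors are almost surely linearly independent.
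\end{proof}

\section*{Appendix C: Proofs of the main results}
\stepcounter{section}

\noindent{\bf Proof of Theorem \ref{th1}}\ \ \emph{The scan.} For each $j$, Lemma \ref{lemG} provides $a_j\in[0,1]$ with $G_j(a_j)\dot G_j(a_j)\ne0$. By Lemma \ref{local}, $S(\gamma_j)\ge|G_j(a_j)|L_n-o_P(\sqrt n)$. Lemma \ref{limit} then gives $\sqrt n/S(\gamma_j)=O_P(1)$.

Combine this with Lemma \ref{global}. With probability tending to one, the set $\{S>\tau_n\}$ contains every $\gamma_j$ and lies in the union of the balls of radius $n^{-1/3}$ around them. Each round of Step 1 selects a point of one such ball, deletes that whole ball, and leaves the others intact. So $\widehat J=J$ and, after relabelling, $S(\widetilde\gamma_j)\ge S(\gamma_j)$. Lemma \ref{global} now forces
\begin{equation}\label{pilot}
\sqrt n\,\|\widetilde\gamma_j-\gamma_j\|=O_P(1).
\end{equation}

\emph{The criterion $D$.} Fix $j$ and $R_1$, and let $\gamma=\gamma_j+u/\sqrt n$ with $\|u\|\le R_1$. We have $|P_n|\le CL_n$ and $|N_m/N_n-L_m/L_n|\le(e_m+e_n)/L_n$. Hence
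\[
\Big|\Big(T_m-\frac{N_m}{N_n}T_n\Big)-\Big(P_m-\frac{L_m}{L_n}P_n\Big)\Big|\le C(e_m+e_n).
\]
By Lemma \ref{local}, the average of the right side over $m$ is $O_P(n^{1/2-\kappa})$. Since $P_m(0,a)=G_j(a)L_m$, it follows that
\begin{equation}\label{Dup}
D(\gamma_j)=O_P(n^{1/2-\kappa}).
\end{equation}

For a lower bound, write $u=\ell v$ with $0\le\ell\le R_1$ and $\|v\|=1$. Put
\[
\Psi_{\ell,v}(y)=\{G_j(a_j-\ell v^\top y)-G_j(a_j)\}/\ell,\qquad\Psi_{0,v}(y)=-\dot G_j(a_j)v^\top y .
\]
This function is continuous in $(\ell,v,y)$. Subtracting a constant from $G_j$ does not change $P_m-(L_m/L_n)P_n$. Therefore, uniformly in $\|u\|\le R_1$,
\begin{equation}\label{Dlow}
D(\gamma_j+u/\sqrt n)\ge c_n\sqrt n\,\|u\|-O_P(n^{1/2-\kappa}),
\end{equation}
where, by Lemma \ref{limit} and the continuous mapping theorem,
\[
c_n\to_Dc_\infty=\min_{\ell,v}\int_0^1\Big|\int_0^r\Psi_{\ell,v}(B_2)\,d\mathcal L-\frac{\mathcal L(r)}{\mathcal L(1)}\int_0^1\Psi_{\ell,v}(B_2)\,d\mathcal L\Big|\,dr ,
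\]
and $c_n$ is the same functional of $n^{-1/2}(z_{\lfloor nr\rfloor},L_{\lfloor nr\rfloor})$.

We claim that $c_\infty>0$ almost surely. If the integral vanishes at $(\ell,v)$, then $\Psi_{\ell,v}(B_2(r))$ is constant on $\mathcal Z$. The constant is zero, since $0\in\mathcal Z$. As $\dot G_j(a_j)\ne0$, the function $G_j$ is one-to-one near $a_j$. So $v^\top B_2(r)=0$ for all small $r\in\mathcal Z$, whether or not $\ell=0$. This contradicts the spanning property in Lemma \ref{limit}.

\emph{The rate.} Let $\widehat u=\sqrt n(\widehat\gamma_j-\gamma_j)$. By the definition of Step 2,
\[
D(\widehat\gamma_j)+\tau_n\sqrt n\|\widehat\gamma_j-\widetilde\gamma_j\|\le D(\gamma_j)+\tau_n\sqrt n\|\gamma_j-\widetilde\gamma_j\| .
\]
Since $D\ge0$, \eqref{pilot} and \eqref{Dup} give $\widehat u=O_P(1)$. The same inequality gives $D(\widehat\gamma_j)\le D(\gamma_j)+\tau_n\|\widehat u\|$. On the event $\|\widehat u\|\le R_1$, \eqref{Dlow} therefore yields
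\[
(c_n-1/\log n)\|\widehat u\|\le O_P(n^{-\kappa}).
\]
As $R_1$ is arbitrary, $\widehat u=O_P(n^{-\kappa})$.

Finally, suppose the $\gamma_j$ converge to distinct limits. All moment bounds are uniform in the directions. By \eqref{G}, $G_j$ and its derivatives converge uniformly. The argument thus applies with $a_j$, $\mathcal L$ and $c_\infty$ defined at the limits. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}}\ \ Fix an interior point $\gamma$ of $\Gamma$ and a unit vector $v$. Choose $R$ such that $P(\mathcal E_R)\ge5/6$ for large $n$.

(a) Let $\gamma'=\gamma+2n^{-1/2-\kappa}v$, with index vector $\theta'$, and put
\[
f(x)=\chi(x_2/\sqrt n)\{g(\theta^\top x)-g(\theta'^\top x)\}.
\]
Since $g$ and $\dot g$ are Lipschitz, $\sup\|\nabla f\|\le Cn^{-\kappa}$. So $\xi_t=f(x_t)$ satisfies Assumption C($\kappa$), with $F_t(x)=f(x+w_t)-f(x)$. The models $(\gamma,\ \xi_t=0)$ and $(\gamma',\ \xi_t=f(x_t))$ generate identical data on $\mathcal E_R$. On that event any estimate is at least $n^{-1/2-\kappa}$ away from $\gamma$ or from $\gamma'$. The two error probabilities therefore sum to at least $5/6$.

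(b) Let $\gamma'=\gamma+2cn^{-3/4}v$. Given the regressors, the two models are Gaussian with identity covariance. On $\mathcal E_R$, for large $n$, the squared distance between their means is at most $Cc^2n^{-1/2}\sum_t\phi(\theta^\top x_t)$. Lemmas \ref{aver} and \ref{occ}(b), applied to $\phi(\theta^\top(z-\tilde w_t))$, show that this has expectation at most $Cc^2$. The total variation distance between the two models is thus at most $1/6+Cc$, which is below $1/3$ for small $c$. The two error probabilities then sum to at least $2/3$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th3}}\ \ Fix $j$ and $R$, and put $c_0=G_j(a)$. Statements about the observed statistics are made on $\mathcal E_R$.

\emph{Martingale approximation.} In $U_i(\gamma_j,c_0)$, replace the kernels by $b_{\gamma_j,a}$ and $b_{\gamma_j,0}$, and decompose as in the proof of Lemma \ref{local}. The two leading terms cancel exactly. Since $\kappa=1/2$, the remainders $\rho_t$ and $\rho$ have total $L^1$ norm $O(1)$ over all dates. What is left is a fixed number of sums over the $i$th block, of the types in Lemmas \ref{cancel} and \ref{aver}. Their factors $\lambda$, $\sigma$ and $\|Y_t\|_p$ are bounded for some $p>4$, because $\alpha>4$.

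Let $U_i^*$ be the total of these block sums minus its conditional mean given $\F_{m_{i-1}}$. The two lemmas bound this conditional mean by $C\log n$ in $L^p$. Applied to one block and to the whole sample, they also give
\[
\|U_i^*\|_p\le C(n/K)^{1/4},\qquad
\sum_i\E U_i^{*2}=\Big\|\sum_iU_i^*\Big\|_2^2\le C(n^{1/4}+K\log n)^2\le C\sqrt n .
\]
Moreover, $\sum_i|U_i(\gamma_j,c_0)-U_i^*|=O_P(K\log n)$.

Put $X_i=n^{-1/4}\zeta_iU_i^*\,\mathbf 1\{\|\zeta_i\|\le1+R\}$, $M_n=\sum_iX_i$ and $V_n=\sum_iX_iX_i^\top$. The $X_i$ are martingale differences, and
\[
\sum_i\E\|X_i\|^2\le C,\qquad\sum_i\E\|X_i\|^p\le CK^{1-p/4}\to0,\qquad M(\gamma_j,c_0)=M_n+o_P(1).
\]

\emph{A self-normalized bound.} For each $\epsilon>0$ there is $C_\epsilon$ such that
\[
\exp\{s-(1+\epsilon)s^2/2\}\le1+s+C_\epsilon|s|^p\qquad\text{for all }s\in\R .
\]
Indeed, the left side is bounded, and it is at most $1+s$ near zero. Successive conditioning gives, for $\mu\in\R^d$,
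\[
\E\exp\Big\{\mu^\top M_n-\frac{1+\epsilon}2\mu^\top V_n\mu-C_\epsilon\sum_i\E(|\mu^\top X_i|^p\mid\F_{m_{i-1}})\Big\}\le1 .
\]
The pair $(M_n,V_n)$ is tight. Let $(M_\infty,V_\infty)$ be any subsequential limit in distribution. Fatou's lemma, followed by $\epsilon\to0$, gives $\E\exp(\mu^\top M_\infty-\mu^\top V_\infty\mu/2)\le1$. Integrating over $\mu\sim N(0,I_d)$,
\[
\E\Big[\det(I_d+V_\infty)^{-1/2}\exp\big\{M_\infty^\top(I_d+V_\infty)^{-1}M_\infty/2\big\}\Big]\le1 .
\]
By Markov's inequality and the portmanteau theorem, inequality \eqref{cs}, evaluated at any pair $(M_n,V_n)+o_P(1)$, fails with upper limiting probability at most $\delta$.

\emph{Local expansion.} Let $\gamma=\gamma_j+u/\sqrt n$ with $\|u\|\le2n^{-1/6}$, and put
\[
h=\begin{pmatrix}c-c_0\\ \dot G_j(a)u\end{pmatrix},\qquad
\pi_i=\sum_{m_{i-1}<t\le m_i}k(\theta_j^\top z_t)\begin{pmatrix}1\\ z_{2t}/\sqrt n\end{pmatrix}.
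\]
Expand $G_j$ to first order and use the definition of $e_m$. This gives $U_i(\gamma,c)=U_i(\gamma_j,c_0)-\pi_i^\top h+r_i$, with
\[
|r_i|\le C\|u\|^2(L_{m_i}-L_{m_{i-1}})+C(\|u\|+|c-c_0|)(e_{m_i}+e_{m_{i-1}}).
\]
Lemma \ref{local} with $\kappa=1/4$ shows that $\sum_i|r_i|=o_P(1)(n^{1/4}+\sqrt n\|h\|)$, uniformly in $(u,c)$.

At $(\widehat\gamma_j,\widehat c_j)$ we have $h=O_P(n^{-1/4})$, by Theorem \ref{th1} and Lemmas \ref{local} and \ref{limit}. Since $\mathcal L$ is continuous and $K\to\infty$,
\[
\sum_i\|\pi_i\|^2\le CL_n\max_i(L_{m_i}-L_{m_{i-1}})=o_P(n).
\]
Hence $\sum_i\{U_i(\widehat\gamma_j,\widehat c_j)-U_i^*\}^2=o_P(\sqrt n)$, and so $\widehat V_j=V_n+o_P(1)$. Also $\|\widehat\gamma_j-\gamma_j\|\le n^{-2/3}$ with probability tending to one. Taking $c=c_0$ in \eqref{cs}, we get $\limsup_nP(\{\gamma_j\notin\mathcal C_j\}\cap\mathcal E_R)\le\delta$. Letting $R\to\infty$ proves coverage.

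For the diameter, the expansion gives, uniformly in $(u,c)$,
\[
M(\gamma,c)=M_n-n^{1/4}\Pi_nh+o_P(1)(1+n^{1/4}\|h\|),\qquad
\Pi_n=\frac1{\sqrt n}\sum_i\zeta_i\pi_i^\top\to_D\int_0^1\begin{pmatrix}1\\B_2\end{pmatrix}\begin{pmatrix}1\\B_2\end{pmatrix}^{\!\top}d\mathcal L .
\]
The limit is positive definite by Lemma \ref{limit}. With probability tending to one, every point of $\mathcal C_j$ has $\|u\|\le2n^{-1/6}$. Since $\widehat V_j=O_P(1)$, \eqref{cs} forces $M(\gamma,c)=O_P(1)$, and hence $h=O_P(n^{-1/4})$, uniformly over $\mathcal C_j$. If $\dot G_j(a)\ne0$, this bounds $u$ as required. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th4}}\ \ (a) Substituting $x_t=x_0+\sum_{i\le t}w_i$,
\[
\sum_tZ_tx_t^\top=\sum_{s,i=1}^nc_{si}w_sw_i^\top+\sum_{s=1}^nc_{s1}w_sx_0^\top,\qquad
c_{si}=\sum_{i\le t\le n,\ t\ne s}\frac1{t-s}=\log\frac{n-s+1}{|i-s|+1}+O(1).
\]
We have $\sum_sc_{s1}^2=O(n)$, so the second sum is $O_P(\sqrt n)$. The autocovariances of $w_t$ decay geometrically and sum to $\Omega$. So the first sum has mean $\Omega\,n\log n+O(n)$.

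Also $\sum_{s,i}c_{si}^2=O(n^2)$. For fixed lags $l$ and $l'$, each entry of $\sum_{s,i}c_{si}\eta_{s-l}\eta_{i-l'}^\top$ is a quadratic form in iid vectors, with variance at most $C\sum c_{si}^2$. Summing over lags with Minkowski's inequality gives
\begin{equation}\label{den}
\sum_tZ_tx_t^\top=\Omega\,n\log n+O_P(n).
\end{equation}

Next, $\sum_tZ_t\xi_t=\sum_sw_sa_s$, where $a_s=\sum_{t\ne s}\xi_t/(t-s)$ is independent of $\{w_t\}$. Hilbert's inequality states that $\sum_sa_s^2\le\pi^2\sum_t\xi_t^2$. The spectral density of $w_t$ is bounded, so $\E\|\sum_sw_sa_s\|^2\le Cn\sigma^2$. Together with \eqref{den}, this proves (a).

(b) By \eqref{den}, uniformly over the class,
\[
\sqrt n\log n\;\Omega^{1/2}(\widehat\beta-\beta)=n^{-1/2}\Omega^{-1/2}\sum_sw_sa_s+o_P(1).
\]
For iid $w_t$, the first term on the right has mean square $d\,n^{-1}\E\sum_sa_s^2\le d\pi^2\sigma^2$. This gives the upper bound for every $Q$.

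For the lower bound, let $\Sigma$ be the $n\times n$ matrix with entries $\min(s,t)$. Its eigenvalues are $\{2\sin((2i-1)\pi/(4n+2))\}^{-2}$, $1\le i\le n$. Hence
\[
t_n=\tr\Sigma^{1/2}=\pi^{-1}n\log n+O(n).
\]
Take $\xi\sim N(0,\Upsilon)$ with $\Upsilon=n\sigma^2\Sigma^{1/2}/t_n$, independent of $\{\eta_t\}$. Then $\xi\in\mathcal P_n(\sigma)$. The inequality $v^\top\Sigma^{1/2}v\le\|v\|(v^\top\Sigma v)^{1/2}$ shows that $\Delta\xi_t$ has bounded variance, with $\xi_0=0$. So $\xi$ also satisfies Assumption C(1/2), as stated in Section 4.

Let $X$ and $W$ have rows $x_t^\top$ and $w_t^\top$. Then $X=EW$, where $E$ is the lower triangular matrix of ones and $\Sigma=EE^\top$. The symmetric matrix $E^\top\Sigma^{-1/2}E$ has the same eigenvalues as $\Sigma^{1/2}$. Its trace is $t_n$, and the sum of its squared entries is $\tr\Sigma=O(n^2)$. Therefore $X^\top\Sigma^{-1/2}X=t_n\Omega+O_P(n)$, and
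\[
\frac{X^\top\Upsilon^{-1}X}{n(\log n)^2}\to_P\frac{\Omega}{\pi^2\sigma^2}.
\]
Give $\beta$ the prior $N(0,I_d)$. The posterior is Gaussian with covariance $(I_d+X^\top\Upsilon^{-1}X)^{-1}$. By Anderson's lemma, its mean minimizes the posterior expectation of the truncated quadratic loss. The Bayes risk therefore converges to $\E\min(Q,\pi^2\sigma^2\chi_d^2)$, where $\chi_d^2$ is chi-squared with $d$ degrees of freedom. The minimax risk is at least the Bayes risk, and letting $Q\to\infty$ gives $d\pi^2\sigma^2$. \hfill$\Box$

\end{document}
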